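# Alienating the Human in the Loop: Logarithmic Working Memory Cannot Authenticate to a Stateless Service

Claude

*Autonomous unpublished manuscript*

## Abstract

Inalienable human-in-the-loop (I-HITL) approval asks that an AI agent controlling a user's computer be unable to approve actions in her name. The known proof that this requires a trusted device assumes that the human and the service share no secret. We ask whether a secret can replace the device.

We model the human as an arbitrary randomized program with a read-only secret of any size and $s$ bits of working memory, cleared between sessions of $L$ rounds. We prove that, against any stateless service, an agent that sees which sessions are accepted can learn to replace her in time $\mathrm{poly}(2^s,L)$. The attack is black-box and unconditional. It rests on a new algorithm that matches the acceptance probability of a hidden-state process, although learning the process itself is as hard as learning parity with noise (LPN). If the service's challenges depend on neither the secret nor earlier sessions, and messages have superlogarithmic length, the attack also forges approvals for $s=O(\log\lambda)$ against every stateful service that never locks out the honest human. Here $\lambda$ is the security parameter.

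Conversely, under subexponential LPN, an honest human can approve securely with $\omega(\log\lambda)$ bits of memory, or with two bits if the service may lock her out.

## 1 Introduction

A human approval protects against an AI agent only if the agent cannot produce it. Breckenridge, Vilardell, Wang, Zhang and Juels [1] formalize this requirement as *inalienable human-in-the-loop* (I-HITL). They show that it cannot be met in the *plain topology*, where all communication between the human and the service crosses a platform that the agent controls. They conclude that a trusted entity is needed.

Their proof has the agent run a copy of the human, which is possible because she starts with no knowledge. A single shared secret defeats that argument. Two examples suggest that a secret might also defeat the conclusion.

**Example 1.** A service gives the human a card with a random code for each of a few actions. She approves an action by typing its code. The agent cannot approve an action whose code it has never seen.

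**Example 2.** In the Hopper–Blum protocol [2], a human answers challenges with noisy inner products, keeping one bit in mind at a time. Its variant HB⁺ resists an adversary that interrogates the prover, assuming LPN [3]. HB⁺ and later repairs fell to man-in-the-middle attacks, each tailored to its target [4, 5].

Might some better protocol let an unaided human approve arbitrary messages? It could use a huge secret, private coins, mutual authentication, and any cryptography at the service. It could also enlist the platform as an untrusted helper.

**Alienation.** We show that none of this helps if the human has little working memory and the service is stateless. The agent *splices* sessions: it pauses the human in one session, lets her continue in another, and watches the result. From such experiments it builds a program that the service accepts almost as often as it accepts her. The cost is polynomial in her number of memory states and the session length. It does not depend on the size of her secret.

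**Imitation without conditional queries.** Deterministic automata can be learned from queries [6], but a randomized human can emit noisy parities of her own coin flips [7]. Liu and Moitra overcome this barrier when the learner may condition on any history [8]. Our agent cannot do so, because it does not choose her coins. Our algorithm therefore learns only as much of her behavior as it needs to be accepted.

### Contributions

- *Imitation:* We give a polynomial-time algorithm that matches, up to any inverse-polynomial error, the acceptance probability of any randomized finite-state prover against any stateless verifier (Theorem 4).
- *Impossibility:* For messages of superlogarithmic length, we rule out device-free I-HITL with logarithmic working memory. This covers all stateless services, and all services that use keyless challenges and never lock out (Proposition 6).
- *Characterization:* Under subexponential LPN, we show that superlogarithmic memory or a lockout suffices for an honest human. This gives exact conditions in both settings (Theorem 8).

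Section 5 presents the attack, Section 6 discusses related work, and Appendix A contains the proofs.

## 2 Threat Model

As in [1], there is a human, a platform and an honest service. The agent controls the platform, including the screen, and sees whether the service accepts each session. The human's decision to approve is an *external bit*, which the security game of [1] lets the adversary set. We keep this convention.

We strengthen the defender with a trusted enrollment that gives the human and the service a shared secret. The human may memorize it or read it from a card. Anything trusted that she can *write* to, including paper, counts as working memory. She may ask to see a message again, but the agent decides what she is shown.

### 2.1 Non-goals and limitations

Our results are asymptotic. The attack runs in polynomial time of large degree, and a spliced session may show the human fragments of different requests. It forges most messages of a long list, rather than one prescribed message, which Example 1 shows to be impossible. We do not treat humans who carry writable state between sessions. Our constructions assume that the human keeps her secret, so they give only *weak* I-HITL in the terminology of [1]. We do not claim that they are usable in practice.

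## 3 Device-Free I-HITL

**Definition 1 (Human).** A *$(W,L)$-human* has $W$ states and runs for $L$ rounds. In round $t$ she reads a bit $a_t$ and types a bit $b_t$. For each value of her secret she is given by a start distribution $\alpha_0\in\mathbb R^W$ and nonnegative matrices $T_t(a,b)$ such that $T_t(a,0)+T_t(a,1)$ is column-stochastic. Entry $(q',q)$ of $T_t(a,b)$ is the probability that, in state $q$ and reading $a$, she types $b$ and moves to $q'$. Every session starts from $\alpha_0$ with fresh coins. She has *$s$ bits of working memory* if $W=2^s$.

The secret, the round number and all computation within a round are free. Longer messages are sent bit by bit, and silent turns are padded.

**Definition 2 (Protocol).** A *device-free protocol* for messages in $\{0,1\}^\ell$ consists of a trusted enrollment, a $(W,L)$-human, and polynomial-time programs for the platform and the service. Both $\ell$ and $L$ are polynomial in $\lambda$. A service session concerns one message and ends in a verdict, accept or reject. External bits are among the bits $a_t$. The protocol specifies a rule by which the human's view of a session determines a set of at most $L$ messages that she *approved* in it.

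We distinguish three properties of a service.

- It is *stateless* if, given the secret, its sessions are independent and their behavior depends only on the message and the replies in that session.
- It has *keyless challenges* if everything it sends before the verdict is computed without its secret and without state from other sessions. The verdict may depend on both.
- It *never locks out* if, after every history of completed sessions, an honest session on any message is accepted with probability at least $2/3$.

In an honest session all external bits are 1.

**Definition 3 (Security).** A protocol is *complete* if, for every secret and message, an honest first session is accepted with probability at least $2/3$. It is *approval-binding* if no polynomial-time agent, opening sessions with the human and the service as it likes, has non-negligible probability of making the service accept a message that the human has not yet approved.

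## 4 Characterizing Device-Free Protocols

### 4.1 The plain topology with a secret

A *gate* $E$ is any randomized strategy that sends $a_1,\dots,a_L$ adaptively and then a verdict. It need not be efficient. Access to a gate means the ability to run independent copies of it, at unit cost per round. We write $\operatorname{acc}(G,E)$ for the probability that $E$ accepts a responder $G$.

**Theorem 4 (Imitation).** *Let $\delta,\beta\in(0,1/2]$. There are $K=O(W\log(WL/\delta))$ and an algorithm that, given session access to any $(W,L)$-human $H$, maintains an explicit responder $G$ that runs without her. Each call $\mathsf{Refine}(E)$ either certifies $G$ or updates it. The gates may be chosen adaptively, and must remain accessible afterwards. Over $r$ calls, with probability at least $1-(r+1)\beta$:*

1. *whenever a call certifies, $\operatorname{acc}(G,E)\ge\operatorname{acc}(H,E)-\delta$;*
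2. *fewer than $2KL$ calls update.*

*Initialization, each call and each run of $G$ take time $\mathrm{poly}(W,L,1/\delta,\log(1/\beta))$.*

Calling $\mathsf{Refine}$ on one gate until it certifies breaks identification. Thus every prover with $s$ bits of working memory in the sense of Definition 1 can be impersonated to a stateless verifier after a man-in-the-middle attack of cost $\mathrm{poly}(2^s,L)$. For approvals, we use the fact that the bound on updates holds across all gates at once.

**Corollary 5 (Alienation).** *Consider a complete protocol with a stateless service, any list of $N$ messages, and $\varepsilon\in(0,1)$. With probability at least $1-\varepsilon$, an agent running in time $\mathrm{poly}(\lambda,N,W,L,\log(1/\varepsilon))$ gets all $N$ messages accepted. It uses at most $Q=\mathrm{poly}(W,L,\log(1/\varepsilon))$ sessions with the human, where $Q$ does not depend on $N$.*

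A stateful service might try to recognize splicing, for instance with a replay cache or an anomaly detector. If its challenges are keyless, no such defense works unless it sometimes shuts out the honest human.

**Proposition 6 (Necessary resources).** *Let $\ell=\omega(\log\lambda)$, and suppose that $s=O(\log\lambda)$ along an infinite sequence of $\lambda$. A complete protocol is not approval-binding if*

- *(i) its service is stateless, or*
- *(ii) its service has keyless challenges and never locks out.*

### 4.2 Adding memory or a lockout

The *subexponential LPN assumption* says that, for some $c>0$ and all large $n$, no circuit of size $2^{n^c}$ has advantage $2^{-n^c}$ in distinguishing samples $(x,\langle\kappa,x\rangle\oplus e)$ from uniform ones. Here $\kappa\in\{0,1\}^n$ is a uniform secret, each $x$ is uniform, and each $e$ is 1 with probability $1/8$.

**Proposition 7 (Sufficient resources).** *For every polynomial $\ell$, there is a complete, approval-binding protocol with keyless challenges in each of these cases:*

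- *(i) pseudorandom functions exist, $s=\omega(\log\lambda)$, and the service is stateless;*
- *(ii) subexponential LPN holds, $s=2$, and the service locks after $D$ rejections, for any fixed polynomial $D\ge1$.*

The two constructions adapt standard message authentication codes.

> **Approve by hash.** Let $\sigma=\min(\lambda,s-1)$. The secret consists of random $\kappa_1,\dots,\kappa_\ell\in\{0,1\}^\sigma$ and a pseudorandom function $F:\{0,1\}^\sigma\to\{0,1\}^\lambda$.
>
> 1. The human reads $m$ and accumulates $\bigoplus_i m_i\kappa_i$.
> 2. On external bit 1 she approves $m$ and types $F(\bigoplus_i m_i\kappa_i)$. Otherwise she types zeros.
> 3. The service checks this tag.

> **Approve by parity.** Let $z=\ell+\lambda(D+1)$ and $R=8z$. Take a polynomial $n\ge R+\lambda$ with $n^c\ge z$. The secret consists of random $\kappa_{i,b}\in\{0,1\}^n$ for $i\le\ell$ and $b\in\{0,1\}$. Write $\kappa_m=(\kappa_{1,m_1},\dots,\kappa_{\ell,m_\ell})$.
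>
> 1. The human makes $R$ passes. In each she reads $m$ and types $n$ coin flips after each bit. She accumulates $\langle\kappa_m,X\rangle$, where $X\in\{0,1\}^{n\ell}$ is the string of flips.
> 2. Each pass ends with an external bit. On 1 she approves the message read in that pass and types her parity, flipped with probability $1/8$. Otherwise she types 0.
> 3. The service accepts if the $R$ vectors $X$ are linearly independent and at least $3R/4$ parities are right. After $D$ rejections it rejects everything.

Subexponential LPN implies that pseudorandom functions exist, so the two propositions give the following.

**Theorem 8.** *Assume subexponential LPN, and let $\ell=\omega(\log\lambda)$ and $s\ge2$. A complete, approval-binding device-free protocol*

- *(i) with a stateless service exists if and only if $s=\omega(\log\lambda)$;*
- *(ii) with keyless challenges exists if and only if $s=\omega(\log\lambda)$ or the service is allowed to lock out.*

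## 5 The Splicing Attack

For each round, the agent keeps a list of ways to prepare the human's hidden state and a list of ways to test it. To answer a challenge, $G$ explains the transcript so far by a sequence of linear combinations of preparations that is consistent with all the tests. If such explanations often fail to exist, the agent finds a new preparation. If they exist but mislead, it finds a new test. Both kinds of object are vectors in $\mathbb R^W$, so neither event can happen often.

**Parameters.** Take $\delta$ rational. For a list length $K$, put
$$\eta=\frac{\delta}{400KL^3},\qquad J=\min\{j\ge1:\ 3^j>(1+12jKW/\eta^4)^W\}.$$
Then $J=O(W\log(KWL/\delta))$. For Theorem 4, choose $K=O(W\log(WL/\delta))$ with $K\ge J$. Norms are Euclidean unless marked.

**Transcripts.** Write $x_t=(a_t,b_t)$. For $u=x_1\cdots x_t$, let
$$\alpha(u)=T_t(x_t)\cdots T_1(x_1)\alpha_0,\qquad H(u)=\mathbf 1^\top\alpha(u),\qquad G(u)=\prod_{i\le t}G(b_i\mid x_{<i}a_i).$$
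Let $E(ua)$ be the probability that the gate sends $a_1,\dots,a_t,a$ when answered by $b_1,\dots,b_t$. For $t=L$, the last message $a$ is the verdict. Put $E(uab)=E(ua)$ and $E(\emptyset)=1$. Then $u$ has probability $E(u)H(u)$ with the human and $E(u)G(u)$ with $G$.

### 5.1 Preparations and tests

A *preparation at time $i$* runs a fresh human for $i$ rounds and outputs a weight in $[-1,1]$. Its vector $p$ has entries $p_q=\mathbb E[\text{weight}\cdot\mathbf 1\{\text{state}=q\}]$.

A *test at time $i$* continues with a human paused after round $i$ and outputs a number in $[-1,1]$. Its vector $g$ lists the expected output from each state.

Both vectors have norm at most $\sqrt W$. If the agent runs one procedure after the other, the product of the outputs has mean $g^\top p$. It may also insert a round $i$ between them, show $a$, and multiply by the indicator that the reply is $b$. The mean is then $g^\top T_i(a,b)p$.

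For $0\le i\le L$, let $P_i$ and $\Gamma_i$ be the $W\times K$ matrices of stored preparations and tests. Initially all columns are zero, except that the first column of $P_0$ is $\alpha_0$ and the first column of each $\Gamma_i$ is $\mathbf 1$. The agent does not know these matrices. It estimates the tables
$$M_i=\Gamma_i^\top P_i,\qquad N_i(x)=\Gamma_i^\top T_i(x)P_{i-1}\qquad(x\in\{0,1\}^2).$$
Hats denote estimates. They are *accurate* if every entry is within $\eta^2/(18K)$ and the entries for unused columns are exactly zero.

For $1\le i<L$, define matrices with $5K$ columns by
$$P_i^+=[P_i,\ (T_i(x)P_{i-1})_x],\qquad \Gamma_i^+=[\Gamma_i,\ (T_{i+1}(x)^\top\Gamma_{i+1})_x],$$
$$B_i=\Gamma_i^\top P_i^+=[M_i,\ (N_i(x))_x],\qquad B_i'=P_i^\top\Gamma_i^+=[M_i^\top,\ (N_{i+1}(x)^\top)_x].$$
Accurate tables give $B_i$, $B_i'$ and $N_i(x)$ to within $\eta^2/6$ in operator norm.

### 5.2 The responder

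**Lemma 9.** *Given a rational system $Ac=d$, one can deterministically compute in polynomial time either*

- *a* fit*: $c$ with $\|c\|\le1/\eta$ and $\|Ac-d\|\le\eta$, or*
- *a* refutation*: $y$ with $\|y\|\le1/\eta$, $\|A^\top y\|\le\eta$ and $y^\top d=1$.*

We define $G$ by recursion on the length $n<L$ of the transcript $v=x_1\cdots x_n$. Let $r_i=G(b_i\mid x_{<i}a_i)$, and let $c_0\in\mathbb R^K$ be the first unit vector. Apply Lemma 9 to the following system in $c_1,\dots,c_n\in\mathbb R^K$:
$$r_i\hat M_ic_i-\hat N_i(x_i)c_{i-1}=0\qquad(1\le i\le n).\tag{1}$$
Here $d=(\hat N_1(x_1)c_0,0,\dots,0)$. The system is solved afresh for each $v$. Call $v$ *fitted* or *refuted* according to the outcome, and count the empty transcript as fitted.

Let $\chi(v)=1$ if $v$ and all its prefixes are fitted, and $\chi(v)=0$ otherwise. Let $\rho(vab)$ be the first entry of $\hat N_{n+1}(a,b)c_n$ if $\chi(v)=1$, and 0 otherwise. Finally, $G(1\mid va)$ is $\rho(va1)$, clipped to $[0,1]$ and rounded to $\lceil\log_2(1/\eta)\rceil$ binary digits.

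### 5.3 Finding new preparations and tests

**Lemma 10.** *Given a rational matrix $B$, one can compute in polynomial time a basis $(f_k)$ of its domain with $\|f_k\|\le6/\eta$ and $\|Bf_k\|\le3\eta$, in which every $\xi$ with $\|\xi\|\le2/\eta$ and $\|B\xi\|\le\eta$ has all coordinates in $[-1,1]$.*

Let $(f_{i,k})_{k\le5K}$ and $(f'_{i,k})_{k\le5K}$ be these bases for $\hat B_i$ and $\hat B_i'$.

If $\chi(v)=1$, let $\xi_i(v)\in\mathbb R^{5K}$ have $-r_ic_i$ in its first block, $c_{i-1}$ in block $x_i$, and zeros elsewhere. Then $\hat B_i\xi_i(v)$ is block $i$ of $d-Ac$.

If $v$ is refuted by $y=(y_1,\dots,y_n)$, let $\xi_i'(v)$ have $r_iy_i$ in its first block, $-y_{i+1}$ in block $x_{i+1}$ when $i<n$, and zeros elsewhere. Then $\hat B_i'\xi_i'(v)$ is block $i$ of $A^\top y$.

In all other cases set these vectors to zero. By Lemma 10,
$$\xi_i(v)=\sum_k\mu_{i,k}(v)f_{i,k},\qquad \xi_i'(v)=\sum_k\nu_{i,k}(v)f'_{i,k},$$
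with all coordinates in $[-1,1]$.

**Scores.** For each $va$ with $|v|<L$, choose $\varphi(va0),\varphi(va1)\in[-1,1]$ to maximize
$$\sum_b\varphi(vab)\rho(vab)-\bar\varphi(va),\qquad\text{where }\bar\varphi(va)=\max_b\varphi(vab).\tag{2}$$
This is a linear program of constant size, and we break ties by a fixed rule. For $1\le t\le L$ there are two *scores of length $t$*. Each is a function of a transcript $u$ of length $t$ and the gate's next message $a'$:
$$\psi(u,a')=\varphi(u),\qquad\text{and}\qquad \psi(u,a')=\begin{cases}\chi(u)\bar\varphi(ua')&t<L,\\ \mathbf 1\{a'=\text{reject}\}&t=L.\end{cases}$$

> **Candidate test $(t,\psi,i,k)$**, for $1\le i<t\le L$. Take a human paused after round $i$ and open a fresh copy of $E$. Answer rounds $1,\dots,i-1$ by $G$ and round $i$ by a fair coin. Let the human answer rounds $i+1,\dots,t$, then receive $a'$. Output $\psi(u,a')\mu_{i,k}(u^-)$, where $u$ is the gate's transcript and $u^-$ omits its last round. The *witness* is $P_i^+f_{i,k}$.

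> **Candidate preparation $(n,i,k)$**, for $1\le i\le n<L$. Connect a fresh human to a fresh copy of $E$ for $i$ rounds and pause her. Let $G$ answer rounds $i+1,\dots,n$. Output the weight $\nu_{i,k}(v)$, where $v$ is the gate's transcript. The *witness* is $\Gamma_i^+f'_{i,k}$.

The *value* of a candidate is the inner product of its vector with its witness.

> **$\mathsf{Refine}(E)$.** Estimate every value to within $\eta$. If some estimate exceeds $9\eta$ in absolute value, store one such candidate in its list at time $i$ and re-estimate the tables, which updates $G$. Otherwise certify.

A stored procedure keeps the gate and the numerical tables with which it was created, so its vector never changes.

**Lemma 11 (Certification).** *If the tables are accurate and every candidate has absolute value at most $10\eta$, then $\operatorname{acc}(G,E)\ge\operatorname{acc}(H,E)-\delta$.*

**Lemma 12 (Progress).** *While the tables are accurate, a list from which nothing is removed receives fewer than $J$ candidates of absolute value at least $8\eta$.*

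## 6 Related Work

**Human–server communication:** Basin, Radomirović and Schläpfer [9] and Breckenridge et al. [1] characterize secure topologies in symbolic models. The latter leave a computational treatment open. We give one for the plain topology with a shared secret. Naor and Pinkas [10] authenticate without a trusted computer by using transparencies, each good for a limited number of uses.

**Lightweight authentication:** The attacks of [4, 5] already alter a session and observe the verdict, but they exploit the algebra of particular protocols. Internal collisions give a generic attack on deterministic iterated MACs [11]. Theorem 4 also covers randomized, interactive provers. Man-in-the-middle security is achievable from LPN [12, 13], and our result shows that no such protocol with a stateless verifier has a logarithmic-memory prover in our model. Our first construction is universal hashing followed by a pseudorandom function, after Wegman and Carter [14]. Our second is a streaming variant of the partitioning MACs of [12, 15].

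**Learning to impersonate:** Naor and Rothblum [16] show that an eavesdropper can eventually impersonate a party with a short secret. Qian and Zhandry [17] extend this to quantum secrets. These attacks are efficient if one-way functions, respectively one-way puzzles, do not exist. Ours is efficient unconditionally, at the price of being active and needing small memory.

**Learning hidden-state processes:** Tables of prefixes against tests go back to Angluin [6]. Hidden Markov models can be learned from conditional samples [18, 8], and models of low logit rank from logit queries [19]. We take from Golowich, Liu and Shetty [19] the idea of fitting bounded coefficients along a whole transcript and adding a test when the fit misleads. Lemma 10 plays the role of the barycentric spanners in [8], and Lemma 12 is the standard elliptical potential argument [20]. The new step is to turn both fits and refutations into bounded experiments on spliced sessions, which removes the need for conditional queries.

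## 7 Conclusion

A shared secret alone cannot replace the trusted entity in I-HITL. Against a stateless service, the cost of forging is at most polynomial in the session length and the number of states the human can hold in mind.

**Takeaway for deployers.** In device-free approval, a larger secret does not make up for a small working memory. With keyless challenges, the service must be prepared to refuse the honest human after an attack.

**Open problems.** We do not know whether a stateful service with keyed or history-dependent challenges can protect a logarithmic-memory human without ever locking her out. The best polynomial in Theorem 4 is also open.

## Appendix A: Proofs

### A.1 Linear algebra

*Proof of Lemma 9.* Let $w=(\eta^2I+\eta^{-2}AA^\top)^{-1}d$ and
$$\theta=d^\top w=\eta^2\|w\|^2+\eta^{-2}\|A^\top w\|^2.$$
If $\theta\le1$, put $c=\eta^{-2}A^\top w$. Then $\|c\|\le1/\eta$, and $d-Ac=\eta^2w$ has norm at most $\eta$. Otherwise put $y=w/\theta$. Then $y^\top d=1$ and $\eta^2\|y\|^2+\eta^{-2}\|A^\top y\|^2=1/\theta<1$. ∎

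*Proof of Lemma 10.* Consider the positive definite form
$$\mathcal Q(\xi)=\eta^2\|\xi\|^2/4+\|B\xi\|^2/\eta^2.$$
Apply Gram–Schmidt to the standard basis with respect to $\mathcal Q$. Scale the resulting vectors by powers of two so that $2\le\mathcal Q(f_k)\le8$. This gives both norm bounds. A vector $\xi=\sum_k\mu_kf_k$ as in the statement satisfies $2\sum_k\mu_k^2\le\mathcal Q(\xi)\le2$. ∎

*Proof of Lemma 12.* Suppose that a list receives such candidates $g_1,\dots,g_J$, with witnesses $w_1,\dots,w_J$. The matrices $P_i^+$ and $\Gamma_i^+$ have Frobenius norm at most $\sqrt{5KW}$, so $\|w_j\|^2\le180KW/\eta^2$.

The inner products of $w_j$ with the vectors already in the list form the vector $B_if_{i,k}$ or $B_i'f'_{i,k}$. Its norm is at most $3\eta+(\eta^2/6)(6/\eta)=4\eta$.

Put $\gamma=\eta^4/(12KW)$ and $V_j=\gamma I+\sum_{l\le j}g_lg_l^\top$. Then $w_j^\top V_{j-1}w_j\le15\eta^2+16\eta^2$. By Cauchy–Schwarz,
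$$\frac{\det V_j}{\det V_{j-1}}=1+g_j^\top V_{j-1}^{-1}g_j\ge1+\frac{(g_j^\top w_j)^2}{w_j^\top V_{j-1}w_j}\ge3.$$
On the other hand, $\det V_J\le(\operatorname{tr}V_J/W)^W\le(\gamma+J)^W$. Hence $3^J\le(1+J/\gamma)^W$, contradicting the definition of $J$. ∎

### A.2 Certification

*Proof of Lemma 11.* Put $\tau=100KL\eta$. Define a signed estimate of $H$ by $h(\emptyset)=1$ and $h(vab)=G(v)\rho(vab)$.

*Step 1: the scores cannot tell $h$ from $H$.* We claim that every score $\psi$ of length $t$ satisfies
$$\Big|\sum_{|u|=t,\ a'}E(ua')\,\psi(u,a')\,\big[\chi(u^-)H(u)-h(u)\big]\Big|\le\tau.\tag{3}$$
Write $v=u^-$ and $n=t-1$. Terms with $\chi(v)=0$ vanish. For the others,
$$P_i^+\xi_i(v)=T_i(x_i)P_{i-1}c_{i-1}-r_iP_ic_i.$$
Since $P_0c_0=\alpha_0$, telescoping gives
$$\alpha(v)-G(v)P_nc_n=\sum_{i=1}^nG(x_{<i})\,T_n(x_n)\cdots T_{i+1}(x_{i+1})\,P_i^+\xi_i(v).$$
The candidate test $(t,\psi,i,k)$ has vector $g_{i,k}$ given by
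$$g_{i,k}^\top=\frac12\sum_{u,a'}E(ua')\,G(x_{<i})\,\psi(u,a')\,\mu_{i,k}(v)\ \mathbf 1^\top T_t(x_t)\cdots T_{i+1}(x_{i+1}).$$
Combining the last two identities,
$$\sum_{u,a'}E(ua')\psi(u,a')\chi(v)\big[H(u)-G(v)\mathbf 1^\top T_t(x_t)P_nc_n\big]=2\sum_{i,k}g_{i,k}^\top P_i^+f_{i,k}.$$
The right side is at most $2\cdot5Kn\cdot10\eta$ in absolute value. When $\chi(v)=1$, the number $\rho(u)$ differs from $\mathbf 1^\top T_t(x_t)P_nc_n$ by at most $(\eta^2/6)(1/\eta)$. Since $\sum_uE(u)G(u^-)=2$, substituting $\rho(u)$ costs at most $\eta/3$. As $n\le L-1$, this proves (3).

*Step 2: $G$ is rarely refuted.* Let $v$, of length $n$, be refuted by $y$. Put
$$S_i=r_i\cdots r_n\,(\Gamma_iy_i)^\top\alpha(x_{\le i}),\qquad S_{n+1}=0.$$
By the definition of $\xi_i'$,
$$r_{i+1}\cdots r_n\,(\Gamma_i^+\xi_i'(v))^\top\alpha(x_{\le i})=S_i-S_{i+1}.$$
Summing over $i$ gives $S_1=G(v)\,y_1^\top N_1(x_1)c_0$. This is at least $G(v)(1-\eta/6)\ge G(v)/2$, because $y^\top d=1$.

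The candidate preparation $(n,i,k)$ has vector
$$p_{i,k}=\sum_{|v|=n}E(v)\,r_{i+1}\cdots r_n\,\nu_{i,k}(v)\,\alpha(x_{\le i}).$$
Therefore
$$\sum_{|v|=n,\ v\text{ refuted}}E(v)G(v)\le2\sum_{i,k}(\Gamma_i^+f'_{i,k})^\top p_{i,k}\le\tau.$$
A union bound over prefixes yields
$$\sum_{|v|=n}E(v)G(v)(1-\chi(v))\le n\tau.\tag{4}$$

*Step 3: $G$ stays close to $h$.* Let $\Delta_t=\sum_{|u|=t}E(u)|G(u)-h(u)|$, so that $\Delta_0=0$.

The convex function $\pi\mapsto|\rho(va1)-\pi|+|\rho(va0)-(1-\pi)|$ has a minimum at $\pi=\rho(va1)$. Clipping therefore minimizes it over $[0,1]$. By the minimax theorem, this constrained minimum equals the maximum in (2). Rounding adds at most $2\eta$. With sums over $|v|=t$ and $a$, we obtain
$$\begin{aligned}
\Delta_{t+1}&\le\sum E(va)\Big[\sum_b\varphi(vab)h(vab)-\bar\varphi(va)G(v)\Big]+2\eta\\
&\le\sum E(va)\,\bar\varphi(va)\,[\chi(v)H(v)-G(v)]+\tau+2\eta\\
&\le\sum E(va)\,\bar\varphi(va)\,[\chi(v)h(v)-G(v)]+2\tau+2\eta\\
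&\le\Delta_t+(t+3)\tau .
\end{aligned}$$
The second line uses (3) for the first score of length $t+1$, together with $H\ge0$ and $\sum_bH(vab)=H(v)$. The third uses (3) for the second score of length $t$, together with $\chi(v)\chi(v^-)=\chi(v)$. For $t=0$ it holds because $h(\emptyset)=H(\emptyset)$. The last line uses (4). Hence $\Delta_L\le3L^2\tau$.

*Step 4: the verdict.* By (3) for the second score of length $L$,
$$1-\operatorname{acc}(G,E)\le\sum_{|u|=L}E(u\,\text{reject})\,h(u)+\Delta_L\le1-\operatorname{acc}(H,E)+\tau+\Delta_L.$$
Finally, $\tau+\Delta_L\le4L^2\tau=\delta$. ∎

### A.3 Imitation and alienation

*Proof of Theorem 4.* Every table entry is the mean of an experiment with output in $[-1,1]$. There are $O(KL^2)$ candidates. Each value is a linear combination of $5K$ such means, with coefficients of $\ell_1$-norm at most $6\sqrt{5K}/\eta$. By Hoeffding's inequality, polynomially many trials make all estimates in the initialization, or in one call, correct except with probability $\beta$.

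Round the table entries to $O(\log(K/\eta))$ bits. The probabilities of $G$ are also rounded, so all systems (1) have polynomial bit size. Evaluating $G$, a score or a weight requires at most $L$ such systems and no further experiments. Thus every stored procedure runs in a fixed polynomial time, however many updates preceded it.

Suppose that all estimates are correct. A call that certifies has all absolute values at most $10\eta$, so Lemma 11 gives part 1. A call that updates stores a candidate of absolute value at least $8\eta$. By Lemma 12, each of the $2(L-1)$ changing lists receives at most $J-1\le K-1$ of these. So no list overflows, and part 2 follows. ∎

*Proof of Corollary 5.* Fix the secret. For a message $m$, let $E_m$ be the gate formed by the service and the prescribed platform program, with all external bits 1. The agent runs the platform program itself, from its state after enrollment. Since the service is stateless, the agent has access to $E_m$. Also $\operatorname{acc}(H,E_m)\ge2/3$.

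Take $\delta=1/6$ and $\beta=\varepsilon/(4KL+2)$. For each $m$ in turn, run $G$ against $E_m$ in a batch of $\lceil\log_2(2(N+2KL)/\varepsilon)\rceil$ sessions. If all are rejected, call $\mathsf{Refine}(E_m)$ and try $m$ again. Give up after $2KL$ calls.

There are at most $N+2KL$ batches. So, except with probability $\varepsilon/2$, every failed batch has $\operatorname{acc}(G,E_m)<1/2$. Except with a further probability $\varepsilon/2$, the conclusions of Theorem 4 hold. Then every call updates, fewer than $2KL$ calls occur, and the agent finishes the list. The human takes part only in the initialization and in these calls. ∎

### A.4 Necessary resources

*Proof of Proposition 6.* Work along the given sequence of $\lambda$, with a fixed polynomial upper bound $W$ on the number of states.

*Case (i).* Apply Corollary 5 with $\varepsilon=1/2$ to $QL+1$ distinct messages. These exist for large $\lambda$. The human approves at most $QL$ messages, so some accepted message is unapproved.

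*Case (ii).* Take $\delta=1/6$ and a polynomial $K\ge5J^2L^2$. This is possible because $J$ grows logarithmically in $K$. Each gate now begins by drawing a uniformly random message. The agent completes every service session, using arbitrary replies where needed.

Preparations never use the verdict. Since challenges are keyless, the agent runs preparations against its own simulation of the challenges, unseen by the service. It estimates the initial tables in this way.

The agent then works in batches. Each trial of a batch has an independent, uniformly random *type*. One type runs $G$ alone and records whether it is accepted. Every other type runs one column of some $P_i^+$ followed by one candidate test at time $i$.

Let $E_j$ be the gate determined by the service's state before trial $j$, and let $\bar E$ be the uniform mixture of the $E_j$ in the batch. Since the service never locks out, $\operatorname{acc}(H,\bar E)\ge2/3$.

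Fix a type, and let $Z_j$ be the number of types times the output of trial $j$ if it has this type, and 0 otherwise. Given the past, including the service's state, the mean of $Z_j$ is the mean output of that type against $E_j$. Mean outputs are linear in the gate. By Azuma's inequality, a batch of polynomial size therefore estimates the mean of every type against $\bar E$ to any inverse-polynomial precision, except with negligible probability. For each candidate test, these estimates give its value and all table entries involving it.

If a trial of $G$ alone is accepted, the agent stops. Otherwise $\operatorname{acc}(G,\bar E)<1/2$, and by Lemma 11 some candidate for $\bar E$ has absolute value above $10\eta$. There are two possibilities.

- *Some test has an estimate above $9\eta$ in absolute value.* The agent stores it as the fixed vector defined by $\bar E$, with the table entries just measured. It never runs this test again.
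- *No test does.* Then some preparation has absolute value above $10\eta$. The agent stores all candidate preparations whose witnesses may be nonzero. It resets every $\Gamma_i$ to its initial value and re-estimates the tables, which now needs no contact with the service.

Lemmas 11 and 12 use only the stored vectors and the accuracy of the tables, so they still apply. By Lemma 12, the second possibility occurs fewer than $JL$ times. Between resets, the first occurs fewer than $JL$ times, and each $\Gamma_i$ has at most $J$ used columns.

We check that no $P_i$ overflows. At most $5J$ columns of $\Gamma_i^+$ are used. The other columns of $\hat B_i'$ are exactly zero, so the construction in Lemma 10 only rescales their unit vectors, and their witnesses are zero. Each reset therefore adds at most $5JL$ preparations to a list, for a total of at most $5J^2L^2\le K$.

Hence, except with negligible probability, $G$ alone is accepted within $J^2L^2$ batches. Each trial of $G$ uses a fresh uniform message, and the human has approved only polynomially many messages before it. By a union bound, the accepted message is unapproved except with probability $\mathrm{poly}(\lambda)2^{-\ell}$. ∎

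### A.5 Sufficient resources

*Proof of Proposition 7.*

*Approve by hash.* The human stores $\sigma+1\le s$ bits, and honest sessions are always accepted. Consider an agent that opens $q$ sessions, and replace $F$ by a random function. Compare this with the experiment in which every message has an independent random tag. The two agree until two distinct messages in use have equal hashes.

In the latter experiment the messages are independent of the $\kappa_i$, so a collision has probability at most $q^22^{-\sigma}$. The tag of an unapproved message is guessed with probability at most $q2^{-\lambda}$. Both bounds are negligible.

*Approve by parity.* The human stores the current message bit and her running parity. In an honest session, the vectors are dependent with probability at most $2^{R-n\ell}\le2^{-\lambda}$. By Hoeffding's inequality, more than $R/4$ parities are flipped with probability at most $e^{-R/32}$. This gives completeness.

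Suppose that an agent opens $q<2^\lambda$ sessions and forges with probability $\varepsilon$. Consider the message $m^*$ of its first forgery, the index of that verdict, and the positions of the fewer than $D$ earlier rejections. There are at most $2^\ell(q+1)^D\le2^{z-\lambda}$ possibilities. Fix the most likely one.

Run the agent with the verdicts that this choice dictates, and abort if the human is about to approve $m^*$. No service is needed for this. With probability at least $\varepsilon2^{\lambda-z}$, the designated submission passes the independence and parity checks for $m^*$.

For $0\le i\le\ell$, define hybrid $i$ as follows. In every approved pass whose message first differs from $m^*$ at a position at most $i$, replace the final bit by a uniform bit.

Hybrids $i-1$ and $i$ can be simulated from real or uniform LPN samples for the key $\kappa_{i,1-m_i^*}$, with all other keys chosen by the reduction. A pass that first differs at $i$ takes its $i$th block of flips and its noise from one sample. A pass that first differs earlier needs no key, and no remaining pass uses this key. The reduction knows $\kappa_{m^*}$ and can check the submission. So adjacent hybrids differ in success probability by at most $2^{-n^c}\le2^{-z}$.

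In hybrid $\ell$, the agent's view is independent of $\kappa_{m^*}$. For linearly independent vectors, the $R$ correct parities are then independent and uniform. At least $3R/4$ of them are guessed with probability at most $e^{-R/8}\le2^{-z}$. Hence $\varepsilon2^{\lambda-z}\le(\ell+1)2^{-z}$, and $\varepsilon\le(\ell+1)2^{-\lambda}$. ∎
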